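\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\set}{\mathcal}
\newcommand{\Cg}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\vc}{\mathbf}

\begin{document}

\title{Capacity of the Gaussian Partially Cooperative Relay Broadcast Channel with Feedback When the Relay Has the Larger Private Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scalar Gaussian broadcast channel in which Receiver~1 also relays to Receiver~2, and channel outputs are fed back perfectly to the transmitter but not to the other receiver. A common message and two private messages are sent at rates $R_0,R_1,R_2$. With feedback from both receivers, we determine the capacity region in the half-space $R_1\ge R_2$, for all powers and all nonsingular noise covariances. On the face $R_2=0$, feedback from the relay alone achieves capacity. With feedback from both receivers we also obtain the whole region when the relay power is zero or exceeds an explicit threshold. In the remaining cases, $R_2$ is determined up to a gap that decays exponentially in $R_1$.
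\end{abstract}

\section{Introduction}

In a partially cooperative relay broadcast channel (RBC), one of two receivers decodes its own data and also helps the other. Liang and Veeravalli \cite{LV} found the capacity region when the channel is physically degraded, and Liang and Kramer \cite{LK} did so for semideterministic and orthogonal channels. Further boundary points were recently found for receivers joined by a separate cooperation link \cite{LSW}. For the Gaussian RBC with independent noises, the inner and outer bounds of \cite{LV} differ.

Feedback gives a capacity theorem if the relay is shown the output of the other receiver, because the channel then becomes degraded \cite{CEG,LV}. Feedback to the transmitter alone does not have this effect. Achievable rates for it were given for the relay channel by Gabbai and Bross \cite{GB} and by Bross and Wigger \cite{BW}. Wu \cite{Wu} gave achievable regions for the RBC and compared them with earlier inner bounds on a Gaussian channel with perfect relay-transmitter feedback. This leaves the question of what feedback and relaying together can achieve at best.

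A parallel literature treats the Gaussian broadcast channel without a relay. El Gamal \cite{EG} showed that feedback is useless under physical degradation. Ozarow and Leung \cite{OL} showed that it helps for independent noises, and obtained an outer bound by revealing one output to the other receiver. Later work covers one-sided feedback \cite{Bh}, the best linear-feedback schemes \cite{BSW}, rate-limited feedback \cite{WW} and noisy feedback \cite{RPPW}.

In this paper we prove capacity theorems for the scalar Gaussian partially cooperative RBC with perfect feedback to the transmitter only. No degradedness is assumed.

Our first result is the capacity region with feedback from the relay, when there is a common message and a private message for the relay. In Scheme~1 the private message drives a first-order feedback recursion, tuned so that the two receivers see proportional spectra. The common message selects a rotation of each block of this signal. Each rotation has two factors, one known to the relay in advance and one that turns every vector through a fixed angle. The relay can therefore beamform with its prediction of the signal while it is still decoding the rotation.

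Our second result uses feedback from both receivers and allows all three messages. It gives the capacity region wherever the private rate of the relay is at least that of the other receiver. Scheme~2 places a Schalkwijk--Kailath layer beneath Scheme~1. This layer conveys a modular sum of the private messages to the two receivers jointly, leaving each with one additive share of it. One further message then serves both receivers.

Several ingredients are borrowed. The recursions are of the type introduced by Schalkwijk and Kailath \cite{SK} and Butman \cite{Bu}, and Bhaskaran \cite{Bh} exploited their memory at the other receiver. Block-Markov decode-forward is from \cite{CEG}. The use of feedback to reconstruct the relay's input is central to \cite{GB,Wu}. Sending one update that is useful to both receivers goes back to Dueck \cite{Du}; see also \cite{SW}. Our converse adapts the arguments of \cite{EG,OL,LV}. The contribution here is the coding that meets it.

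Section~\ref{s:model} gives the model and Section~\ref{s:results} the results. Section~\ref{s:compare} compares them with earlier regions. The two schemes are in Sections~\ref{s:one} and~\ref{s:two}, the converse is in Section~\ref{s:conv}, and Section~\ref{s:end} lists what remains open.

\emph{Notation:} Logarithms are to base $2$, and $\Cg(x)=\frac12\log(1+x)$. We write $Y^i=(Y_1,\dots,Y_i)$ and $[a:b]=\{a,\dots,b\}$. Bold letters are vectors. EPI stands for the conditional entropy power inequality \cite{EK}: if $Z\sim\set N(0,N)$ is independent of $(Y,F)$, then $2^{2h(Y+Z|F)}\ge 2^{2h(Y|F)}+2\pi eN$.

\section{System model}\label{s:model}

At time $i$ the transmitter sends $X_i$, Receiver~1 (the relay) sends $X_{1,i}$, and the outputs are
\begin{equation}\label{e:channel}
Y_{1,i}=X_i+Z_{1,i},\qquad Y_{2,i}=X_i+X_{1,i}+Z_{2,i}.
\end{equation}
The noise pairs are i.i.d., centered and jointly Gaussian, with variances $N_1,N_2>0$ and covariance $\nu$, where $\nu^2<N_1N_2$. Either receiver may be the stronger one. The inputs obey
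\[
\sum_{i=1}^n\E X_i^2\le nP,\qquad \sum_{i=1}^n\E X_{1,i}^2\le nP_1,
\]
with $P>0$ and $P_1\ge0$. The Gaussian channel of \cite{Wu}, with independent unit noises and gains $g_{01},g_{02}\ne0$ and $g_{12}$, takes this form after scaling. Then $N_k=g_{0k}^{-2}$, $\nu=0$, and the relay power is multiplied by $(g_{12}/g_{02})^2$.

The messages $M_0,M_1,M_2$ are independent and uniform, with rates $R_0,R_1,R_2$. A code of length $n$ has the following parts.
\begin{itemize}
\item The transmitter forms $X_i$ from the messages and $Y_1^{i-1}$ (\emph{one-sided feedback}), or from the messages and $(Y_1^{i-1},Y_2^{i-1})$ (\emph{two-sided feedback}).
\item The relay forms $X_{1,i}$ from $Y_1^{i-1}$ alone.
\item Receiver $k$ estimates $(M_0,M_k)$ from $Y_k^n$ alone.
\end{itemize}
A rate triple is achievable if the average error probability can be made to vanish as $n\to\infty$. The closures of the achievable sets are denoted by $\set C_1$ for one-sided feedback and $\set C_{12}$ for two-sided feedback. Clearly $\set C_1\subseteq\set C_{12}$.

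We will use one decomposition of the noise throughout. Put
\[
D=Z_1-Z_2,\qquad \Delta=N_1+N_2-2\nu,\qquad c=\frac{N_1-\nu}{\Delta},\qquad Z_*=(1-c)Z_1+cZ_2 .
\]
Then $Z_*$ and $D$ are independent, $D$ has variance $\Delta$, and
\begin{equation}\label{e:split}
Z_1=Z_*+cD,\qquad Z_2=Z_*-(1-c)D .
\end{equation}
The variance of $Z_*$ is
\begin{equation}\label{e:Nstar}
N_*=\frac{N_1N_2-\nu^2}{\Delta}=N_1-c^2\Delta=N_2-(1-c)^2\Delta .
\end{equation}
It is the noise level of a receiver that sees both outputs. For independent noises, $1/N_*=1/N_1+1/N_2$.

\section{Main Results}\label{s:results}

For $\rho\in[0,1]$ and $k\in\{1,2\}$ define
\[
P_\rho=(1-\rho^2)P,\qquad S_\rho=P+P_1+2\rho\sqrt{PP_1},\qquad
\phi_k(R)=\Cg\Big((2^{2R}-1)\frac{N_*}{N_k}\Big).
\]
Since $0<N_*\le N_k$, the function $\phi_k$ is convex and strictly increasing, with $\phi_k(0)=0$ and slope at most $1$. Let $\set R$ be the set of nonnegative triples that satisfy
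\begin{subequations}\label{e:region}
\begin{align}
R_0+R_1+\phi_1(R_2)&\le \Cg(P_\rho/N_1),\label{e:a}\\
R_0+R_2+\phi_2(R_1)&\le \Cg(S_\rho/N_2)\label{e:b}
\end{align}
\end{subequations}
for some $\rho\in[0,1]$. Let $\set R_{\rm in}$ be defined in the same way, with $\phi_2(\max\{R_1,R_2\})$ in place of $\phi_2(R_1)$.

\begin{Theorem}\label{t:one}
For the channel \eqref{e:channel} with one-sided feedback, $(R_0,R_1,0)\in\set C_1$ if and only if $(R_0,R_1,0)\in\set R$. Feedback from Receiver~2 does not enlarge this face.
\end{Theorem}
\begin{IEEEproof}
See Sections~\ref{s:one} and~\ref{s:conv}.
\end{IEEEproof}

\begin{Theorem}\label{t:two}
For the channel \eqref{e:channel} with two-sided feedback, $\set R_{\rm in}\subseteq\set C_{12}\subseteq\set R$. In particular,
\[
\set C_{12}\cap\{R_1\ge R_2\}=\set R\cap\{R_1\ge R_2\}.
\]
\end{Theorem}
\begin{IEEEproof}
See Sections~\ref{s:two} and~\ref{s:conv}.
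\end{IEEEproof}

\begin{Remark}\label{r:sym}
Theorem~\ref{t:two} gives the symmetric capacity with two-sided feedback for every choice of parameters. The largest $R$ with $(0,R,R)\in\set C_{12}$ is $\frac12\log x$, where $x$ is the largest number such that, for some $\rho\in[0,1]$,
\[
x\big(N_1+(x-1)N_*\big)\le N_1+P_\rho,\qquad x\big(N_2+(x-1)N_*\big)\le N_2+S_\rho .
\]
\end{Remark}

\begin{Corollary}\label{c:whole}
If $P_1=0$ or $P_1\ge P(P+N_2)/N_*$, then $\set C_{12}=\set R$. In the second case the capacity region is described by the single inequality
\begin{equation}\label{e:single}
R_0+R_1+\phi_1(R_2)\le\Cg(P/N_1).
\end{equation}
\end{Corollary}
\begin{IEEEproof}
If $P_1=0$, then $\rho=0$ is optimal and $\set R$ is the Ozarow--Leung bound with a common message. The receivers can then be relabeled, so Theorem~\ref{t:two} covers both half-spaces.

In general, every point of $\set R$ satisfies \eqref{e:single}. Conversely, \eqref{e:single} implies $R_2\le\Cg(P/N_*)$. Since $\phi_1$ and $\phi_2$ have slope at most $1$, it also implies
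\begin{align*}
R_0+R_2+\phi_2(\max\{R_1,R_2\})&\le R_0+R_1+R_2+\phi_2(R_2)\\
&\le \Cg(P/N_1)+R_2-\phi_1(R_2)+\phi_2(R_2)\\
&\le \Cg(P/N_*)+\Cg(P/N_2).
\end{align*}
The last expression is at most $\Cg((P+P_1)/N_2)$ when $P_1\ge P(P+N_2)/N_*$. The triple then lies in $\set R_{\rm in}$, with $\rho=0$.
\end{IEEEproof}

\begin{Corollary}\label{c:gap}
If $(R_0,R_1,R_2)\in\set R$ and $R_2>R_1$, then $(R_0,R_1,R_2-g)\in\set C_{12}$ for some $g$ with
\[
0\le g\le\Cg\big((N_1/N_*-1)\,2^{-2R_1}\big).
\]
\end{Corollary}
\begin{IEEEproof}
Let $\delta=N_*/N_1$ and $\psi(R)=R-\phi_1(R)=-\frac12\log\big(\delta+(1-\delta)2^{-2R}\big)$. Take $g=\psi(R_2)-\psi(R_1)$. It obeys the stated bound, and $g\le R_2-R_1$. The triple $(R_0+R_2-R_1-g,\,R_1,\,R_1)$ satisfies \eqref{e:region} with the same $\rho$, so it lies in $\set C_{12}$. Use its additional common rate for $M_2$.
\end{IEEEproof}

\begin{Remark}
If $\nu=N_1<N_2$, the channel is physically degraded. Then $N_*=N_1$ and $g=0$, and we recover the feedback capacity region of \cite[Theorem~7]{LV}.
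\end{Remark}

\section{Comparisons with known regions}\label{s:compare}

For $N_1<N_2$, the decode-forward region $\set R_{\rm DF}$ of \cite[Corollary~1]{LV} is obtained from \eqref{e:region} by replacing $N_*$ with $N_1$. Thus $\phi_1(R)$ becomes $R$, and $\phi_2(R)$ becomes $\phi_0(R)=\Cg((2^{2R}-1)N_1/N_2)$.

\subsection{Wu's region versus $\set C_1$}

Let $N_1<N_2$ and $R_2=0$. Drop the nonpositive compression terms from \cite[Theorem~1]{Wu} and put $U=(U_0,U_2,X_1)$. Every point of that region, for any input law meeting the power constraints, then satisfies
\begin{gather*}
R_0+R_1\le I(X;Y_1|X_1),\qquad R_0\le I(U;Y_2),\\
R_0+R_1\le I(U;Y_2)+I(U_1;Y_1|U_0,X_1)-I(U_1;U_2|U_0,X_1)\le I(U;Y_2)+t,
\end{gather*}
where $t=I(X;Y_1|U)$. Define $\rho$ by $\E\operatorname{Var}(X|X_1)=P_\rho$. Then $I(X;Y_1|X_1)\le\Cg(P_\rho/N_1)$, and the EPI gives $I(U;Y_2)\le\Cg(S_\rho/N_2)-\phi_0(t)$. Since $\phi_0$ is increasing with slope at most $1$, it follows that $R_0+\phi_0(R_1)\le\Cg(S_\rho/N_2)$. On this face, therefore, Wu's region lies inside $\set R_{\rm DF}$.

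\begin{Corollary}
If $\nu\ne N_1$ and $P/N_1>(P+P_1)/N_2$, then $\set C_1$ contains points outside the region of \cite[Theorem~1]{Wu}.
\end{Corollary}
\begin{IEEEproof}
The assumptions give $N_*<N_1<N_2$. Fix a small $R_1>0$ and $R_2=0$. The largest $R_0$ in $\set R_{\rm DF}$ is
\[
\max_\rho\min\{\Cg(P_\rho/N_1)-R_1,\ \Cg(S_\rho/N_2)-\phi_0(R_1)\}.
\]
At $\rho=0$ the second term is strictly smaller. So the maximum is at $\rho=0$ if $P_1=0$, and at a crossing point $\rho>0$ otherwise. Replace $\phi_0(R_1)$ by $\phi_2(R_1)<\phi_0(R_1)$, and in the latter case lower $\rho$ slightly. The minimum increases strictly, and Theorem~\ref{t:one} applies.
\end{IEEEproof}

\subsection{Feedback or relaying alone versus $\set C_{12}$}

Let the noises be independent and $P_1\ge P(P+N_2)/N_*$. Corollary~\ref{c:whole} gives $(0,0,\Cg(P/N_*))\in\set C_{12}$. Without the relay, $R_2\le\Cg(P/N_2)$. Without feedback, the capacity of the Gaussian relay channel with nonzero gains is strictly below its cut-set bound \cite[Theorem~2]{EGN}, hence below $\Cg(P/N_*)$. In this regime the combination exceeds the \emph{capacity} available from either resource alone.

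\subsection{Example}

The geometry used in \cite{Wu} places the relay at position $d$ on a line. In our notation $P=5$, $N_1=d^2$, $N_2=1$, $\nu=0$ and $P_1=(1-d)^{-2}$. Table~\ref{tab} evaluates Remark~\ref{r:sym}. At $d=0.9$, Corollary~\ref{c:whole} gives the entire region $\set C_{12}$.

\begin{table}[ht]
\centering
\caption{Largest symmetric private rate, in bits per channel use}\label{tab}
\begin{tabular}{ccc}
\toprule
$d$ & Decode-forward, no feedback & Capacity, two-sided feedback\\
\midrule
0.25 & 1.471 & 1.484\\
0.50 & 1.098 & 1.161\\
0.75 & 0.826 & 0.936\\
0.90 & 0.711 & 0.844\\
\bottomrule
\end{tabular}
\end{table}

\section{Scheme 1: Coding with one-sided feedback}\label{s:one}

We prove slightly more than Theorem~\ref{t:one} needs, for use in Scheme~2. Consider a common message of rate $r_0$, a private message of rate $r_1$ for Receiver~1, and a \emph{relay message} of rate $r_J$. The relay message is known in advance to the transmitter and to Receiver~1, and is wanted by Receiver~2. A message of rate zero is absent.

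\begin{Proposition}\label{p:one}
Suppose that $r_1=0$ or $r_J=0$, and that for some $\rho\in[0,1]$
\begin{equation}\label{e:prop}
r_0+r_1<\Cg(P_\rho/N_1),\qquad r_0+r_J+\phi_2(r_1)<\Cg(S_\rho/N_2).
\end{equation}
Then there are random codes of length $n$, with one-sided feedback, that have two properties. The input energies never exceed $nP$ and $nP_1$. The error probability, averaged over the code, tends to zero uniformly in the message values.
\end{Proposition}

Every nonzero point of $\set R$ or $\set R_{\rm in}$ satisfies its defining inequalities strictly after multiplication by a constant smaller than $1$. So the case $r_J=0$ proves the direct part of Theorem~\ref{t:one}.

We now prove the proposition. Multiply $P$ and $P_1$ by a constant slightly below $1$, so that \eqref{e:prop} still holds. In the rest of this section $P,P_1$ denote these reduced values. It is then enough to meet them approximately.

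\subsection{Choice of parameters}

For $u\ge0$ put
\[
\sigma_1^2=N_1(1+u),\qquad \sigma_2^2=N_2+uN_* .
\]
Call $u$ \emph{admissible} if $u=0$, or if
\begin{equation}\label{e:adm}
N_1<N_2\quad\text{and}\quad \frac{\sigma_1^2}{\sigma_2^2}\le\frac{S_\rho+N_1}{S_\rho+N_2}.
\end{equation}
For admissible $u$ we will construct codes whenever
\begin{equation}\label{e:basic}
r_0<\tfrac12\log\frac{P_\rho+N_1}{\sigma_1^2},\qquad
r_0+r_J<\tfrac12\log\frac{S_\rho+N_2}{\sigma_2^2},\qquad
r_1<\Cg(u)\ \text{ or }\ r_1=0 .
\end{equation}

This suffices. If $r_1=0$, take $u=0$. Otherwise $r_J=0$. Choose $u_1$ with $\Cg(u_1)>r_1$ such that \eqref{e:prop} holds with $\Cg(u_1)$ in place of $r_1$. If $u_1$ is admissible, then \eqref{e:basic} holds with $u=u_1$.

If $u_1$ is not admissible, take $u=0$ when $N_1\ge N_2$. When $N_1<N_2$, take the $u\in(0,u_1)$ that gives equality in \eqref{e:adm}, which exists by continuity. In both cases
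\[
\frac{\sigma_1^2}{\sigma_2^2}\ge\frac{S_\rho+N_1}{S_\rho+N_2}\ge\frac{P_\rho+N_1}{S_\rho+N_2},
\]
so the first inequality of \eqref{e:basic} implies the second. The construction then supports private rates up to $\Cg(u)$ and common rates up to $\Cg(P_\rho/N_1)-\Cg(u)$. Since $u<u_1$ and $r_0+\Cg(u_1)<\Cg(P_\rho/N_1)$, any excess private rate fits into the common message.

Fix an admissible $u$ and rates satisfying \eqref{e:basic}. Note that \eqref{e:basic} forces $uN_1<P_\rho$.

\subsection{Two lemmas}

\begin{Lemma}\label{l:ar}
Let $u>0$ be admissible, $A=\sqrt{1+u}$ and $\gamma=cA+(1-c)/A$. Then $|\gamma|<1$. The stationary solution of
\begin{equation}\label{e:ar}
W_{b+1}=\gamma W_b+(\gamma-A)Z_{1,b}
\end{equation}
has variance $P_W\in(0,S_\rho]$. For $k=1,2$, the process $G_{k,b}=W_b+Z_{k,b}$ has spectral density $\sigma_k^2/|H(z)|^2$ on $|z|=1$, where
\[
H(z)=\frac{1-\gamma z}{1-z/A}=1+\sum_{t\ge1}h_tz^t .
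\]
\end{Lemma}
\begin{IEEEproof}
We have $A\gamma=1+cu$. By \eqref{e:Nstar},
\[
A^2(1-\gamma^2)=u(1-2c-c^2u)=u(\sigma_2^2-\sigma_1^2)/\Delta,
\]
which is positive by \eqref{e:adm}. Hence $|\gamma|<1<A$ and $P_W>0$. Let $z$ act as the unit delay. From \eqref{e:ar}, \eqref{e:split} and $G_2=G_1-D$,
\[
(1-\gamma z)G_1=(1-Az)Z_1,\qquad
(1-\gamma z)G_2=(1-Az)Z_*-(1-c)(1-z/A)D .
\]
On the unit circle $|1-Az|=A|1-z/A|$. Also $A^2N_1=\sigma_1^2$ and $A^2N_*+(1-c)^2\Delta=\sigma_2^2$. This gives both spectra.

The spectra are proportional, so $(P_W+N_1)/(P_W+N_2)=\sigma_1^2/\sigma_2^2$. The map $x\mapsto(x+N_1)/(x+N_2)$ is strictly increasing, so \eqref{e:adm} gives $P_W\le S_\rho$.
\end{IEEEproof}

If $u=0$, set $W_b=0$, $P_W=0$, $G_{k,b}=Z_{k,b}$ and $h_t=0$. In either case, let $\Xi_b$ be i.i.d.\ $\set N(0,S_\rho-P_W)$ and independent of the noises. For an integer $L\ge1$ define
\begin{equation}\label{e:pred}
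V_b=\Xi_b+W_b,\qquad
\hat V_b=\Xi_b-\sum_{t=1}^Lh_tG_{1,b-t},\qquad
\check V_b=\Xi_b-\sum_{t=1}^Lh_tG_{2,b+t}.
\end{equation}
These are the signal, a forward predictor for Receiver~1, and a backward predictor for Receiver~2.

Both $H$ and $1/H$ are causal and stable, so $HG_k$ is the innovation process of $G_k$ and has variance $\sigma_k^2$. The time-reversed filter has the same modulus on the unit circle and leaves the same variance. Moreover, $Z_{1,b}$ is independent of $\hat V_b$. Put $v=S_\rho-uN_1$. Then $\E V_b^2=S_\rho$, and as $L\to\infty$,
\begin{equation}\label{e:moments}
\E\hat V_b^2\to v,\quad \E V_b\hat V_b\to v,\quad
\E(V_b+Z_{1,b}-\hat V_b)^2\to\sigma_1^2,\quad
\E(V_b+Z_{2,b}-\check V_b)^2\to\sigma_2^2 .
\end{equation}

The second lemma is a standard spherical-cap estimate.

\begin{Lemma}\label{l:cap}
Let $\boldsymbol\xi$ have a rotation-invariant law in $\mathbb R^q$, $q\ge2$. For fixed $\vc y$ and $0<s<\|\vc y\|$,
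\[
\Pr[\|\vc y-\boldsymbol\xi\|\le s]\le(s/\|\vc y\|)^{q-1}.
\]
\end{Lemma}
\begin{IEEEproof}
The event forces the angle between $\boldsymbol\xi$ and $\vc y$ to be at most $\omega=\arcsin(s/\|\vc y\|)$. This cap has measure $\int_0^\omega\sin^{q-2}x\,dx\big/\int_0^\pi\sin^{q-2}x\,dx$. In the numerator substitute $\sin x=\sin\omega\sin x'$, for which $dx\le\sin\omega\,dx'$.
\end{IEEEproof}

\subsection{Code construction}

Let $Q=S_\rho-P_\rho=(\rho\sqrt P+\sqrt{P_1})^2$, so that $0\le Q<v$. Define $\theta\in(0,\pi/2]$ and $\alpha$ by
\[
\cos^2\theta=Q/v,\qquad \alpha=\sqrt{P_1/Q},
\]
with $\alpha=0$ if $Q=0$.

Use $B$ blocks of even length $\ell$, leaving fewer than $2B$ channel uses idle. Split the common message into indices $m_b$ for $b\in[L+1:B-L-1]$. Split the relay message into indices $j_b$ for $b\in[L+2:B-L]$. All other $m_b,j_b$ equal $1$. The indices have rates $r_0'$ and $r_J'$ per block, which are arbitrarily close to $r_0$ and $r_J$ when $B/L$ and $\ell$ are large.

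Fix an $\ell\times\ell$ matrix $\Omega$ that is both skew-symmetric and orthogonal. Generate the following objects independently.
\begin{itemize}
\item For each $b,m,j$, a Haar-distributed orthogonal matrix $U_b(m,j)$.
\item For each $b,m$, a conjugate $\Omega_b(m)$ of $\Omega$ by a Haar orthogonal matrix. Put
\[
\Gamma_b(m)=\cos\theta\,I+\sin\theta\,\Omega_b(m).
\]
This matrix is orthogonal.
\item For each $b$, a vector $\boldsymbol\Xi_b\sim\set N(0,(S_\rho-P_W)I)$.
\item For each value of the private message, a codeword with law $\set N(0,P_WI)$ in $\mathbb R^\ell$.
\end{itemize}
For fixed $\vc a\neq0$, the vector $\Omega_b(m)\vc a$ is uniform on the sphere of radius $\|\vc a\|$ in $\vc a^\perp$. In particular,
\begin{equation}\label{e:skew}
\E\langle\Omega_b(m)\vc a,\vc a'\rangle^2\le\|\vc a\|^2\|\vc a'\|^2/(\ell-1).
\end{equation}

\subsection{Encoding}

For the true indices write $U_b=U_b(m_{b-1},j_b)$, $\Gamma_b=\Gamma_b(m_b)$ and $O_b=U_b\Gamma_b$. Put $\tilde{\vc Z}_{k,b}=O_b\tr\vc Z_{k,b}$.

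Let $\vc W_1$ be the codeword of the private message. Define $\vc W_b$, $\vc G_{k,b}$, $\vc V_b$, $\hat{\vc V}_b$ and $\check{\vc V}_b$ coordinatewise as in the scalar model \eqref{e:ar}--\eqref{e:pred}, with $\tilde{\vc Z}_{k,b}$ as the noise. By feedback, the transmitter knows $\vc V_b$ and $\hat{\vc V}_b$ before block $b$. The inputs are
\begin{equation}\label{e:inputs}
\vc X_{1,b}=\begin{cases}0,&b\le L,\\ \alpha\cos\theta\,U_b\hat{\vc V}_b,&b>L,\end{cases}
\qquad \vc X_b=O_b\vc V_b-\vc X_{1,b}.
\end{equation}
The relay computes its input from its earlier decisions. A node that is about to exceed its energy budget sends zeros from then on.

We analyze the ideal system, in which all decisions are correct and no input is cut off. The actual system agrees with it until the first failure, so this is sufficient. In the ideal system,
\begin{equation}\label{e:outputs}
\vc Y_{1,b}+\vc X_{1,b}=O_b(\vc V_b+\tilde{\vc Z}_{1,b}),\qquad
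\vc Y_{2,b}=O_b(\vc V_b+\tilde{\vc Z}_{2,b}).
\end{equation}
Hence Receiver $k$ obtains $\vc G_{k,b}$ as soon as it knows $O_b$.

Given all the matrices, the rotated noise pairs have the same law as the original ones. The vectors $\vc V_b,\hat{\vc V}_b,\check{\vc V}_b,\tilde{\vc Z}_{k,b}$ are therefore jointly independent of the matrices, and their coordinates are i.i.d.\ copies of the stationary scalar model.

Write $\xi\simeq x$ if $\xi/\ell$ converges in probability, as $\ell\to\infty$, to a constant that tends to $x$ as $L\to\infty$. By stationarity, the constants below do not depend on $b$ or $B$. The law of large numbers, \eqref{e:moments} and \eqref{e:skew} give, for $b>L$,
\begin{align*}
\|\vc X_{1,b}\|^2&\simeq\alpha^2Q=P_1,\\
\|\vc X_b\|^2=\|\Gamma_b\vc V_b-\alpha\cos\theta\,\hat{\vc V}_b\|^2&\simeq S_\rho-2\alpha Q+\alpha^2Q=P_\rho+(1-\alpha)^2Q=P .
\end{align*}
In the first $L$ blocks $\|\vc X_b\|^2\simeq S_\rho$. If $P_1=0$, the relay is silent. So for large $L$ and then large $B$, the original energy budgets are respected with probability tending to one.

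\subsection{Receiver 1's decoding}

Fix a small $\epsilon>0$. After block $b\in[L+1:B-L-1]$, Receiver~1 already knows $U_b$ and $\hat{\vc V}_b$. It forms
\[
\vc y=U_b\tr(\vc Y_{1,b}+\vc X_{1,b})=\Gamma_b(\vc V_b+\tilde{\vc Z}_{1,b})
\]
and looks for the unique $m$ with $\|\vc y-\Gamma_b(m)\hat{\vc V}_b\|^2\le\ell(\sigma_1^2+\epsilon)$. For large $L$, the true index passes with probability tending to one, by \eqref{e:moments}.

Let $\Pi$ be the projection onto $\hat{\vc V}_b^\perp$. Since $\|\vc y\|^2\simeq S_\rho+N_1$, $\langle\vc y,\hat{\vc V}_b\rangle\simeq v\cos\theta$ and $\|\hat{\vc V}_b\|^2\simeq v$,
\[
\|\Pi\vc y\|^2\simeq S_\rho+N_1-v\cos^2\theta=P_\rho+N_1 .
\]
A wrong $m$ can pass only if $\sin\theta\,\Omega_b(m)\hat{\vc V}_b$ is within squared distance $\ell(\sigma_1^2+\epsilon)$ of $\Pi\vc y$. Given $(\vc y,\hat{\vc V}_b)$, this vector is rotation-invariant in $\hat{\vc V}_b^\perp$. By Lemma~\ref{l:cap} and the union bound, the probability that some wrong index passes is at most
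\[
o(1)+2^{\ell r_0'}\Big(\frac{\sigma_1^2+\epsilon}{P_\rho+N_1-\epsilon}\Big)^{(\ell-2)/2}.
\]
This vanishes under the first inequality of \eqref{e:basic}.

If $r_1>0$, the private message is decoded after block $B$. Recursion \eqref{e:ar} reads $\vc W_{b+1}=A\vc W_b+(\gamma-A)\vc G_{1,b}$. So Receiver~1 can compute
\[
\vc w=(A-\gamma)\sum_{b=1}^BA^{-b}\vc G_{1,b}=\vc W_1-A^{-B}\vc W_{B+1}.
\]
It looks for the unique codeword within distance $2A^{-B}\sqrt{\ell P_W}$ of $\vc w$. Suppose $A^B>4$. With probability tending to one, the true codeword qualifies and $\|\vc w\|\ge\frac12\sqrt{\ell P_W}$. By Lemma~\ref{l:cap}, each wrong codeword then qualifies with probability at most $(4A^{-B})^{\ell-1}$. Decoding therefore succeeds if $r_1<\log A-2/B$. Since $\log A=\Cg(u)$, this holds for large $B$.

\subsection{Receiver 2's decoding}

Receiver~2 decodes backward, for $b=B-L,\dots,L+2$. At step $b$ it knows $m_b$ and $O_{b+1},\dots,O_{b+L}$, and hence $\Gamma_b$ and $\check{\vc V}_b$. It looks for the unique pair $(m,j)$ with
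\[
\|\vc Y_{2,b}-U_b(m,j)\Gamma_b\check{\vc V}_b\|^2\le\ell(\sigma_2^2+\epsilon).
\]
By \eqref{e:outputs} and \eqref{e:moments}, the true pair $(m_{b-1},j_b)$ passes with probability tending to one, for large $L$. For a wrong pair, $U_b(m,j)$ is independent of $(\vc Y_{2,b},\Gamma_b\check{\vc V}_b)$. Also $\|\vc Y_{2,b}\|^2\simeq S_\rho+N_2$. By Lemma~\ref{l:cap}, the probability that some wrong pair passes is at most
\[
o(1)+2^{\ell(r_0'+r_J')}\Big(\frac{\sigma_2^2+\epsilon}{S_\rho+N_2-\epsilon}\Big)^{(\ell-1)/2}.
\]
This vanishes under the second inequality of \eqref{e:basic}.

Choose $\epsilon$ small, then $L$ large, then $B$ large, and let $\ell\to\infty$. There are finitely many decoding steps, and none of the bounds depends on the message values. This proves Proposition~\ref{p:one}.

\section{Scheme 2: Coding with two-sided feedback}\label{s:two}

We show that $\set R_{\rm in}\subseteq\set C_{12}$. Let $(R_0,R_1,R_2)$ satisfy the inequalities of $\set R_{\rm in}$ strictly for some $\rho$. Put
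\[
R_{\rm m}=\min\{R_1,R_2\},\qquad r_0=R_0+R_{\rm m},\qquad r_1=R_1-R_{\rm m},\qquad r_J=R_2-R_{\rm m}.
\]
Then $r_1=0$ or $r_J=0$, and $R_2+r_1=\max\{R_1,R_2\}$. Choose $R_c>R_2$ so close to $R_2$ that
\begin{equation}\label{e:Rc}
r_0+r_1+\phi_1(R_c)<\Cg(P_\rho/N_1),\qquad r_0+r_J+\phi_2(R_c+r_1)<\Cg(S_\rho/N_2).
\end{equation}
Let $a=2^{R_c}$ and $p=(a^2-1)N_*$. Then $\phi_k(R_c)=\Cg(p/N_k)$, and \eqref{e:Rc} gives $p<P_\rho$.

\subsection{Code construction}

Consider a \emph{virtual channel} of the form \eqref{e:channel}, with powers $(P-p,P_1)$ and noise parameters $(N_1+p,N_2+p,\nu+p)$. For this channel $N_*$ becomes $N_*+p=a^2N_*$, and so $\phi_2(r)$ becomes $\phi_2(R_c+r)-\phi_2(R_c)$. Choose its parameter $\rho'\in[0,1)$ by $\rho'^2(P-p)=\rho^2P$. Then $P_\rho$ and $S_\rho$ become $P_\rho-p$ and $S_\rho-p$. Since
\[
\Cg\Big(\frac{x-p}{N_k+p}\Big)=\Cg(x/N_k)-\phi_k(R_c),
\]
conditions \eqref{e:prop} for the virtual channel are exactly \eqref{e:Rc}.

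We use $F$ frames of $n+1$ channel uses, numbered $0,\dots,n$ within each frame. For each frame, independently draw a length-$n$ code from Proposition~\ref{p:one} for the virtual channel. We call it the \emph{upper code}. As the inequalities are strict, its common message set, and each other message set of positive rate, may be enlarged by a constant factor.

Let $\Lambda_1=\lceil2^{nR_{\rm m}}\rceil$, $\Lambda_2=\lceil2^{nr_J}\rceil$ and $\Lambda=\Lambda_1\Lambda_2$. The data of a frame are
\begin{itemize}
\item a common message $M_0$ of rate $R_0$;
\item a pair $M_1=(M_1',M_1'')$, with $M_1'\in[0:\Lambda_1-1]$ and $M_1''$ of rate $r_1$;
\item a message $M_2\in[0:\Lambda-1]$.
\end{itemize}
The data of the last frame are fixed.

\subsection{Encoding}

Put $s=(M_2+\Lambda_2M_1')\bmod\Lambda$. At time $0$ the transmitter sends $\sqrt P\,s/\Lambda$ and the relay is silent.

With two-sided feedback the transmitter learns both noise samples after each channel use. With $\eta=p/(p+N_*)$, it computes
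\begin{equation}\label{e:sk}
E_1=\sqrt{p/N_*}\,Z_{*,0},\qquad E_{i+1}=a\big(E_i-\eta(E_i+Z_{*,i})\big).
\end{equation}
At times $i\in[1:n]$ it sends $X_i=X_i'+E_i$, where $X_i'$ is the input prescribed by the upper code. The relay follows the upper code. That code carries $M_1''$ as its private message and $M_0$ as part of its common message. The rest of its common message, and its relay message, come from the preceding frame and are specified below. In the first frame they are fixed.

The upper code sees the noises $Z_{k,i}'=E_i+Z_{k,i}$. We claim that $E_i\sim\set N(0,p)$ and that $E_i$ is independent of $(Z'_{1,t},Z'_{2,t})_{1\le t<i}$. This holds for $i=1$. If it holds for $i$, then $(E_i,Z_{*,i},D_i)$ is independent of these earlier pairs. By the choice of $\eta$ and $a$, the variable $E_{i+1}$ has variance $p$ and is uncorrelated with $E_i+Z_{*,i}$ and with $D_i$. These two variables determine $(Z'_{1,i},Z'_{2,i})$, and everything is jointly Gaussian. The claim follows by induction.

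Thus the pairs $(Z'_{1,i},Z'_{2,i})$ are i.i.d.\ with the law of the virtual noise. They depend only on the noises of the current frame. So the upper code operates over exactly the virtual channel. Also, $E_i$ is independent of $X_i'$. For every realization of the upper codes, the transmitter's expected energy per frame is therefore at most $P+n(P-p)+np=(n+1)P$.

\subsection{The two shares}

Let $w_i=\sqrt{N_*/p}\,\eta\,a^{1-i}$. Unrolling \eqref{e:sk} gives
\[
Z_{*,0}=\sum_{i=1}^nw_i(E_i+Z_{*,i})+\sqrt{N_*/p}\,a^{-n}E_{n+1}.
\]
The channel equations give
\[
\sqrt P\,s/\Lambda+Z_{*,0}=(1-c)Y_{1,0}+cY_{2,0},\qquad
E_i+Z_{*,i}=(1-c)Y_{1,i}+cY_{2,i}-X_i'-cX_{1,i}.
\]
Combining them, $s=T_1+T_2-\zeta$, where
\begin{align*}
T_1&=\frac{\Lambda}{\sqrt P}\Big[(1-c)Y_{1,0}-\sum_{i=1}^nw_i\big((1-c)Y_{1,i}-X_i'-cX_{1,i}\big)\Big],\\
T_2&=\frac{c\Lambda}{\sqrt P}\Big[Y_{2,0}-\sum_{i=1}^nw_iY_{2,i}\Big],
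\end{align*}
and $\zeta$ is a centered Gaussian variable of variance $\Lambda^2a^{-2n}N_*/P$. This variance tends to zero because $R_2<R_c$.

Receiver~2 computes $T_2$ from its outputs. Receiver~1 knows all messages of the upper code by the end of the frame. That code uses only one-sided feedback, so Receiver~1 can reconstruct every $X_i'$ and compute $T_1$. The transmitter knows both shares. Define
\[
e=s-\lfloor T_1\rfloor-\lfloor T_2\rfloor,\qquad
K=(\lfloor T_2\rfloor-M_2)\bmod\Lambda,\qquad
J=\lfloor T_1\rfloor\bmod\Lambda_2 .
\]
If $|\zeta|<1$, then $e\in\{0,1,2\}$. Otherwise we count an error and replace $e$ by $0$.

In the next frame, the pair $(e,\lfloor K/\Lambda_2\rfloor)$ completes the common message of the upper code. It takes $3\Lambda_1$ values. The relay message in that frame is $J$, which takes $\Lambda_2$ values and is known to the transmitter and to Receiver~1. These sizes agree with the rates $r_0$ and $r_J$.

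\subsection{Decoding}

By the definitions of $s$, $e$ and $K$,
\begin{equation}\label{e:mod}
\lfloor T_1\rfloor+K+e\equiv\Lambda_2M_1'\pmod\Lambda .
\end{equation}
Reducing modulo $\Lambda_2$ gives $K\equiv-J-e\pmod{\Lambda_2}$. After the next frame, both receivers know $J$, $e$ and $\lfloor K/\Lambda_2\rfloor$, so both know $K$. Receiver~1 reads $M_1'$ from \eqref{e:mod}. Receiver~2 computes $M_2=(\lfloor T_2\rfloor-K)\bmod\Lambda$.

The messages given to an upper code are independent of that code and of the noise in its frame. The error bound of Proposition~\ref{p:one} is uniform in their values. For fixed $F$, the total error probability therefore vanishes as $n\to\infty$, and some realization of the upper codes does at least as well as the average. The rates tend to $(1-1/F)(R_0,R_1,R_2)$. Letting $F\to\infty$ proves the direct part of Theorem~\ref{t:two}.

\section{Converse}\label{s:conv}

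We show that $\set C_{12}\subseteq\set R$, which completes both theorems. Take a sequence of codes with vanishing error probability.

Let $\hat X_i=\E[X_i|Y_1^{i-1}]$, and define $\rho\in[0,1]$ by $\frac1n\sum_i\E(X_i-\hat X_i)^2=P_\rho$. Then $\frac1n\sum_i\E\hat X_i^2\le\rho^2P$. The error $X_i-\hat X_i$ is orthogonal to $\hat X_i+X_{1,i}$, so
\[
\frac1n\sum_{i=1}^n\E(X_i+X_{1,i})^2\le P_\rho+(\rho\sqrt P+\sqrt{P_1})^2=S_\rho .
\]
Use $h(Y_{1,i}|Y_1^{i-1})\le h(Y_{1,i}-\hat X_i)$, the Gaussian maximum-entropy bound and Jensen's inequality. They give
\begin{equation}\label{e:maxent}
\tfrac1nh(Y_1^n)\le h(Z_1)+\Cg(P_\rho/N_1),\qquad
\tfrac1nh(Y_2^n)\le h(Z_2)+\Cg(S_\rho/N_2).
\end{equation}

Let $\{k,j\}=\{1,2\}$, and put
\[
F_i=(M_0,M_k,Y_1^{i-1},Y_2^{i-1}),\qquad t_i=h(X_i+Z_{*,i}|F_i)-h(Z_*).
\]
The relay input $X_{1,i}$ is a function of $F_i$. Given $F_i$, the pair $(Y_{1,i},Y_{2,i})$ is therefore equivalent to $(X_i+Z_{*,i},D_i)$. Here $D_i$ is independent of $(M_j,F_i,X_i+Z_{*,i})$, and $X_i$ is a function of $(M_j,F_i)$. Fano's inequality gives
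\begin{equation}\label{e:fano}
nR_j-o(n)\le I(M_j;Y_1^n,Y_2^n|M_0,M_k)=\sum_{i=1}^nt_i .
\end{equation}
By \eqref{e:split}, $Z_{k,i}$ is $Z_{*,i}$ plus an independent Gaussian variable of variance $N_k-N_*$. The EPI gives $h(Y_{k,i}|F_i)\ge h(Z_k)+\phi_k(t_i)$. Apply Fano's inequality again, then the fact that conditioning reduces entropy, and then the convexity of $\phi_k$:
\begin{align*}
n(R_0+R_k)-o(n)&\le h(Y_k^n)-\sum_{i=1}^nh(Y_{k,i}|F_i)\\
&\le h(Y_k^n)-nh(Z_k)-n\phi_k\Big(\frac1n\sum_{i=1}^nt_i\Big).
\end{align*}
Insert \eqref{e:maxent} and \eqref{e:fano}, and pass to a subsequence along which $\rho$ converges. The choices $k=1$ and $k=2$ give \eqref{e:a} and \eqref{e:b} with the same $\rho$. Since $\set R$ is closed, $\set C_{12}\subseteq\set R$.

\section{Conclusion}\label{s:end}

For the Gaussian partially cooperative RBC with perfect feedback to the transmitter, the two inequalities \eqref{e:region} describe the capacity region on $R_1\ge R_2$ when both receivers feed back. On $R_2=0$, feedback from the relay is enough. With two-sided feedback they describe the whole region if $P_1=0$ or $P_1\ge P(P+N_2)/N_*$.

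We have not determined in general whether they are tight for $R_2>R_1$ at intermediate relay powers. That range contains the relay channel $R_0=R_1=0$, and Corollary~\ref{c:gap} only bounds the gap there. Rate-limited feedback and relaying by both receivers are not covered by our results.

\end{document}
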